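# Setting Optimal Reserve Prices when Listing Quality and Market Size Are Both Unobserved

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition.** The top losing bids of an English auction identify the optimal reserve without a bidder count, provided the listing's description captures everything that shifts valuations. We ask what remains identified when an unobserved quality shifts valuations and also affects, in an unrestricted way, how many bidders arrive and which auctions enter the sample.

**Methodology/results.** We treat quality as a fixed effect in valuations or their logarithms. We assume that the private component of the retained bids is bounded below and that the number of bidders has finite variance. Four losing bids then identify the seller's expected payoff in the sampled auctions at every reserve, for every continuous valuation distribution. Three losing bids identify the payoff, the valuation tail, and the distribution of quality for all bounded tails, all superexponential tails, and the standard heavy tails. With generalized Pareto tails, three losing bids identify an arbitrary mixture over scale and shape, and neither assumption is needed. Two losing bids do not suffice in either model.

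**Managerial implications.** One or two additional bids per auction can replace the assumption that a representation of the listing is sufficient. The platform needs no bidder counts, instruments, or records of past reserves.

## 1 Introduction

Online auction houses sell objects that differ in ways no description fully records. Buyers see photographs, ask questions, and arrange inspections. An object that looks better than its description attracts both higher valuations and more bidders.

This matters for the seller's choice of a reserve price. Riley and Samuelson (1981) and Myerson (1981) show that a seller with value $v_0$, facing independent valuations from a regular distribution $F$, should choose

$$r^*=v_0+\frac{1-F(r^*)}{F'(r^*)}. \tag{1}$$

Foster and Ødegaard (2026, Proposition 1) prove that consecutive losing bids identify this reserve when the number of bidders is unobserved. The bids reveal the upper tail of $F$ up to a constant, and the constant drops out of (1).

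Their result requires that the description exhaust the heterogeneity across auctions. As they note, an unobserved quality that moves both valuations and participation can break the argument. Deconvolution does not repair it. When quality affects the number of bidders, it also affects the order statistics of the private components, so an observed bid is no longer a sum of independent terms.

We extend their proposition to this setting through three contributions. First, we allow quality to have any joint distribution with market size. Four losing bids identify the seller's whole payoff curve, with no regularity condition and no restriction on $v_0$. Three losing bids identify the entire model unless the squared survival function satisfies a linear recurrence (Proposition 1). Second, for the generalized Pareto tail that Foster and Ødegaard estimate, we let both parameters vary freely across listings with the same description. Three losing bids identify their joint distribution (Proposition 2). Third, we show that two losing bids cannot identify the reserve in either model, and that some condition is needed to identify the tail at any depth (Proposition 3).

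Section 2 reviews earlier work. Section 3 gives the model and the identification results, Section 4 establishes their limits, and Section 5 concludes. Appendix A contains the proofs.

## 2 Literature Review

Two lines of research meet in this problem. The first dispenses with the bidder count. Song (2004) uses the Markov property of order statistics to recover the valuation distribution from two ranked bids. Foster and Ødegaard (2026) extend the argument to any number of consecutive ranks and derive its consequences for the reserve. Both exclude unobserved auction heterogeneity. Marra (2020) obtains bounds from bid spacings, and Bugni and Wang (2026) conduct inference on tail features as the number of bidders diverges.

The second line admits unobserved heterogeneity. Athey and Haile (2002) asked whether two order statistics identify an additive common component. A single spacing does not (Rossberg 1972). Cho, Luo, and Xiao (2024) answer the question positively for light-tailed errors that are bounded below, and Luo (2026) does so for unbounded errors that are thinner than Gaussian. Both take the number of bidders as known. Hernández, Quint, and Turansick (2020) use variation in that number, as do Aradillas-López, Gandhi, and Quint (2013) in bounding profit under general correlation. Luo, Sang, and Xiao (2024) identify a continuous nonseparable scalar state from three consecutive bids under injectivity conditions. Their main theorem assumes a known count, and they note that the count can be treated as a further latent variable.

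The closest papers combine the two lines. Freyberger and Larsen (2022) allow separable heterogeneity and an unknown count. They use the seller's reserve as an additional measurement in a deconvolution, which needs quality to be independent of the private order statistics. Mbakop (2021) and Luo and Xiao (2023) allow an unknown count with finitely many latent types under rank conditions. We use bids alone and leave the joint law of quality and participation unrestricted, apart from a moment condition. Our four-bid payoff result needs no rank or completeness condition.

Two ideas in our proofs have clear precedents. The cross-convolution and lower-endpoint limit in Lemma A.3 adapt the cross-sum argument of Cho, Luo, and Xiao (2024). They cancel the law of the common component, whereas we cancel the valuation tail. Our nonrecurrence condition is a version of cyclicity for the backward shift, and Lemma 2 follows the analytic continuation approach of Douglas, Shapiro, and Shields (1970).

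## 3 Model and Identification

We condition on the listing's description throughout and omit it from the notation. Order statistics are descending, so $V_{(1)}$ is the highest valuation. A tilde marks an alternative model.

### 3.1 Valuation Distribution

An auction has an unobserved quality $\Theta\in\mathbb R$ and an unobserved market size $N$. Their joint law is arbitrary, subject to $\mathbb E N^2<\infty$. Valuations are

$$V_i=\Theta+X_i,\qquad i=1,\dots,N.$$

Given $(\Theta,N)$, the $X_i$ are independent draws from a continuous distribution $F$ that does not depend on $(\Theta,N)$. Multiplicative quality is handled by applying the identification arguments to log bids.

Losing bids reveal valuations. At depth $k\ge3$, the analyst sees the $k-1$ losing bids $V_{(2)},\dots,V_{(k)}$ in each retained auction. Let $T=X_{(k)}$ be the latent threshold. Retention is an event of positive probability that requires $N\ge k$. It may depend on $(\Theta,N,T)$ in any way, but given these variables it is independent of the higher valuations. Probabilities below refer to retained auctions.

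We assume that $T$ is bounded below, and we normalize its lower endpoint to zero by shifting $\Theta$. Define

$$S(x)=\frac{1-F(x)}{1-F(0)},\qquad S_t(x)=\frac{S(t+x)}{S(t)},\qquad \bar x=\sup\{x:S(x)>0\}.$$

Before selection, $1-F(T)$ given $N=n$ has the $\mathrm{Beta}(k,n-k+1)$ law, whose moment of order $-2$ is $n(n-1)/\{(k-1)(k-2)\}$. This fact and the Markov property of order statistics (Arnold, Balakrishnan, and Nagaraja 2008) show that the model satisfies the following assumption.

**Assumption 1 (Latent threshold).** A *structure* of depth $k$ is a pair $(S,P)$ with these properties.

(a) $S$ is continuous and nonincreasing on $[0,\infty)$, with $S(0)=1$ and $S(\infty)=0$.

(b) $P$ is a law for $(\Theta,T)$ on $\mathbb R\times[0,\bar x)$ such that $0$ is in the support of $T$ and $\mathbb E[S(T)^{-2}]<\infty$.

(c) $V_{(k)}=\Theta+T$. Given $(\Theta,T)$, the excesses $Y_j=V_{(j)}-V_{(k)}$, $j<k$, are the order statistics of $k-1$ independent draws with survival function $S_T$.

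Two structures are *equivalent* if they give the same law to $(V_{(2)},\dots,V_{(k)})$. A feature of a structure is *identified* if every equivalent structure shares it. The tail conditions below are imposed only on the true structure.

### 3.2 Identification of the Valuation Order Statistic Distribution

Suppose $V_{(2)}$ has a finite mean whenever payoffs are discussed. A seller who sets reserve $r$ without seeing $\Theta$ earns

$$\Pi(r)=v_0+(r-v_0)\Pr(V_{(1)}\ge r)+\mathbb E\,(V_{(2)}-r)_+ . \tag{2}$$

As in Aradillas-López, Gandhi, and Quint (2013), the only unknown is the law of $V_{(1)}$. For a Borel set $A$, numbers $x,y\ge0$, and $j\in\{0,\dots,k-3\}$, define

$$M_j^A(x,y)=\mathbb E\big[\mathbf 1\{V_{(k)}\in A\}\,S_T(x)^2\,S_T(y)^j\big].$$

We drop the superscript when $A=\mathbb R$.

**Lemma 1 (Count-free moments).** *Let $k\ge4$. The moments $M_j^A(x,y)$ are identified for $x\ge y$, and for $A=\mathbb R$ they depend only on the law of the bid differences. These moments, together with $M_1^A(0,y)$ for all $A$ and $y$, determine the law of $V_{(1)}$.*

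*Proof.* Given in Appendix A.

The factor $S_T(x)$ is squared because the winner's valuation is hidden. The moment that the seller needs therefore lies outside the observed region $x\ge y$. How we reach it depends on whether $S^2$ obeys a linear recurrence.

For a finite signed measure $\rho$ on $[0,\infty)$, let $\ell(\rho)$ be the smallest point of its support, with $\ell(0)=\infty$. For a bounded continuous function $g$ on $[0,\infty)$, put

$$(\rho\cdot g)(x)=\int g(x+t)\,\rho(dt),\qquad \tau(g)=\inf\{\ell(\rho):\ \rho\cdot g=0\text{ on }[0,\infty)\}.$$

Thus $\tau(g)$ is the point from which $g$ satisfies a homogeneous linear recurrence, and it is infinite if there is none. Always $\tau(S^2)\le\bar x$, since $S$ vanishes beyond $\bar x$. We call the tail *nonrecurrent* if $\tau(S^2)=\bar x$.

**Proposition 1 (Identification of the reserve policy with unobserved quality).** *Let $(S,P)$ be a structure of depth $k\in\{4,5\}$.*

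*(i) If $k=5$, the law of $V_{(1)}$ is identified. Hence so are $\Pi(r)$ at every $r$ and the set of optimal reserves, for every $v_0$. The same holds for $k=4$, except possibly when $0=\tau(S)<\tau(S^2)<\infty$.*

*(ii) If the tail is nonrecurrent, then $S$ and $P$ are identified, and the bid differences alone identify $S$. If $k=5$, then $S$ is identified whenever $\tau(S^2)>0$.*

*(iii) Suppose $S$ is identified. Let $F$ have a finite mean, a continuous density that is positive on the interior of an interval support, and a nondecreasing virtual valuation $\phi=x-(1-F)/F'$. Then $\phi$ is identified on $(0,\bar x)$. If the seller knows $\Theta=\theta$ and $\phi(0+)<v_0-\theta<\bar x$, her optimal reserves for every number $n\ge1$ of bidders form the identified, nonempty set*

$$\{\theta+x:\ 0<x<\bar x,\ \phi(x)=v_0-\theta\}.$$

*Proof.* Given in Appendix A.

Part (i) rests on a dichotomy. Where $S^2$ obeys no recurrence, it can be cancelled from the moment equations, and the tail is recovered. Where it obeys one, the recurrence carries the observed moments across the line $x=y$. The payoff can therefore be identified even when the structure is not.

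Parts (ii) and (iii) give the conclusions of Foster and Ødegaard's proposition without requiring $\Theta$ to be constant. If $\Theta$ is in fact constant, their conclusion also survives for recurrent tails. In that case $\mathbb E[S_T(y)^3\mid V_{(k)}]=\mathbb E[S_T(y)^2\mid V_{(k)}]^{3/2}$, and both sides are identified by Lemma 1. Equality in Jensen's inequality then forces every equivalent structure to have the same tail above almost every observed threshold.

**Corollary 1 (Quality and participation).** *Suppose that all auctions with $N\ge4$ are known to be retained and that the tail is nonrecurrent. Then the law of $(V_{(2)},V_{(3)},V_{(4)})$ identifies $F$ and the joint law of $(\Theta,N)$ given $N\ge4$.*

Nonrecurrence can be checked on primitives, and it is the typical case.

**Lemma 2 (Nonrecurrent tails).** *Each of the following conditions makes the tail nonrecurrent.*

*(a) $\bar x<\infty$.*

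*(b) $\int_0^\infty e^{\lambda x}S(x)\,dx<\infty$ for every $\lambda>0$.*

*(c) For large $x$, $S$ agrees with a function that is analytic and $O(1/|z|)$ on a right half-plane.*

*(d) For large $x$, $S(x)=c\,(e^x+\zeta)^{-\alpha}$, where $c,\alpha>0$ and $\zeta\ne0$.*

*Moreover, if $S^\circ$ is any survival function and $\tau(S^2)=\infty$, then $(1-\eta)S^\circ+\eta S$ is nonrecurrent for all but at most two $\eta\in[0,1]$.*

*Proof.* The corollary and the lemma are proved in Appendix A.

Condition (b) covers normal tails and Weibull tails with shape above one. Condition (c) covers lognormal tails, Weibull tails with shape below one, and generalized Pareto tails with shape in $(0,1)$. Condition (d) covers heavy generalized Pareto tails with nonzero intercept when quality is multiplicative.

Finite sums of terms $x^me^{-\lambda x}$ are recurrent, because convolution products of the measures $\delta_0-e^{\lambda}\delta_1$ annihilate them. Such tails have $\tau(S^2)=0$, so Proposition 1(i) still applies to them at depth four.

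### 3.3 Tail Specification and the Reserve Rule

Foster and Ødegaard specify the survival function of an excess over $V_{(k)}$ as

$$\big[1+\xi y/\sigma\big]_+^{-1/\xi},\qquad y\ge0, \tag{3}$$

read as $e^{-y/\sigma}$ when $\xi=0$. With intercept $\psi=\sigma-\xi V_{(k)}$ and $\xi<1$, equation (1) becomes $r^*=(v_0+\psi)/(1-\xi)$ on the tail. They assume that a text embedding determines $(\psi,\xi)$. The next result removes that assumption and allows unobserved quality to change the shape of the tail.

**Proposition 2 (Identification without a sufficient embedding).** *Let $(\sigma,\xi,V_{(4)})$ have an arbitrary law $Q$ on $(0,\infty)\times\mathbb R\times\mathbb R$. Given these variables, let the three excesses over $V_{(4)}$ be the order statistics of independent draws from (3). Then the law of $(V_{(2)},V_{(3)},V_{(4)})$ determines $Q$.*

*Proof.* Given in Appendix A.

No support, moment, or independence condition is imposed, and $\xi$ may take both signs. The proposition identifies the joint law of $(V_{(1)},V_{(2)},\psi,\xi)$, and with it the payoff of every reserve rule $r(\psi,\xi)$. A platform can thus learn both the best reserve based on its current representation and the gain from knowing each listing's own tail.

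## 4 Limits of Identification

Without unobserved heterogeneity, two losing bids identify the reserve. With it, they do not.

**Proposition 3 (Sharpness).**

*(i) There are two models of Section 3.1, with nonrecurrent tails, $N\ge3$, and all auctions retained, that give the same law to $(V_{(2)},V_{(3)})$. Their tails differ, and their sets of maximizers of (2) are nonempty and disjoint for all large $v_0$.*

*(ii) There are two models with tails (3), $N\ge3$, and all auctions retained, that give the same law to $(V_{(2)},V_{(3)})$. The first has no heterogeneity and $\xi=1/2$. The second has $\xi=0$ in every auction. At $v_0=0$, the unique optimal reserve of the first is not optimal in the second.*

*(iii) At every depth $k\ge3$ there are two equivalent structures whose survival functions are not rescaled translates of each other.*

*Proof.* Given in Appendix A.

Quality is unbounded below in (i), so low bids do not single out auctions with $T$ near zero. Part (ii) shows that a heavy tail fitted to two losing bids can be produced entirely by omitted variation in scale. Part (iii) shows that Proposition 1(ii) needs a tail condition, although the payoff at depth five does not.

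## 5 Conclusion

Count-free identification of the reserve survives an unobserved quality that drives valuations, participation, and retention together. Two losing bids are too few. Three suffice for all nonrecurrent tails and all generalized Pareto mixtures, and four identify the payoff for every tail.

Several qualifications apply. First, the payoff (2) refers to the population of retained auctions, whereas the informed seller's rule in Proposition 1(iii) applies to unretained auctions as well. Second, Proposition 1 requires separable quality, a threshold that is bounded below, and a moment condition that the model without heterogeneity does not need. Third, we have not settled depth four when $0=\tau(S)<\tau(S^2)<\infty$, and we do not know whether any survival function has this property. Finally, we have not studied estimation.

## Appendix A. Proofs

We use three classical theorems.

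- **Titchmarsh (1926).** Finite signed measures on $[0,\infty)$ satisfy $\ell(\rho*\nu)=\ell(\rho)+\ell(\nu)$. The version for measures follows from the one for integrable functions by convolving each measure with $e^{-t}\,dt$.
- **Paley and Wiener (1934).** A function in the Hardy space $H^2$ of the right half-plane is the Laplace transform of a function in $L^2(0,\infty)$. Also, a finite complex measure whose Fourier transform extends to an entire function bounded by $Ce^{c|z|}$ is supported in $[-c,c]$.
- **Krein (1947).** An entire function that is a quotient of bounded analytic functions in each of two complementary half-planes is bounded by $Ce^{c|z|}$ for some $C,c>0$.

### A.1 Proof of Lemma 1

Let $x\ge y$, and let $K(x)$ be the number of excesses greater than $x$. Count the ordered $(j+2)$-tuples of distinct excesses whose first two entries exceed $x$ and whose other entries exceed $y$. The count is

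$$K(x)\{K(x)-1\}\prod_{i=2}^{j+1}\{K(y)-i\}.$$

Its expectation given $(\Theta,T)$ is $(k-1)(k-2)\cdots(k-j-2)\,S_T(x)^2S_T(y)^j$. The count is zero unless $Y_2>x$, and in that event $Y_1>x\ge y$. It is therefore a function of $Y_2,\dots,Y_{k-1}$, which proves the first claim.

Next,

$$\Pr(V_{(k)}\in A,\ Y_1\le y)=\mathbb E\big[\mathbf 1\{V_{(k)}\in A\}\{1-S_T(y)\}^{k-1}\big].$$

In the binomial expansion, the power zero gives $M_0^A(0,0)$, the power one gives $M_1^A(0,y)$, and each power $i\ge2$ gives $M_{i-2}^A(y,y)$. These determine the law of $V_{(1)}=V_{(k)}+Y_1$. ∎

### A.2 Auxiliary Lemmas

Here $g$ and $\tilde g$ are bounded and continuous on $[0,\infty)$, and all measures are finite. By Fubini's theorem, $\rho\cdot(\nu\cdot g)=(\rho*\nu)\cdot g$. If $g$ vanishes on $[c,\infty)$, so does $\rho\cdot g$.

**Lemma A.1.**

*(a) If $\rho\cdot g=0$ on $[c,\infty)$, then $\tau(g)\le c+\ell(\rho)$.*

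*(b) If $\ell(\nu)=0$, then $\tau(\nu\cdot g)=\tau(g)$.*

*(c) If $g$ vanishes for large $x$, then it vanishes on $[\tau(g),\infty)$.*

*(d) If $\tau(g)\le c<\infty$, then some $\rho$ with $\ell(\rho)=0$ satisfies $\rho\cdot g=0$ on $[c,\infty)$.*

*Proof.* (a) The measure $\delta_c*\rho$ annihilates $g$.

(b) Every annihilator of $g$ annihilates $\nu\cdot g$. If $\rho$ annihilates $\nu\cdot g$, then $\rho*\nu$ annihilates $g$, and $\ell(\rho*\nu)=\ell(\rho)$.

(c) Let $c\ge0$ be minimal with $g=0$ on $[c,\infty)$. We may assume $c>0$. Put $g^\ast(u)=g(c-u)$ on $[0,c]$ and zero elsewhere, so that $\ell(g^\ast\,du)=0$. If $\rho\cdot g=0$, then $(\rho*g^\ast)(u)=(\rho\cdot g)(c-u)=0$ for $u\in[0,c]$. Titchmarsh's theorem gives $\ell(\rho)\ge c$. Hence $\tau(g)\ge c$.

(d) Write a nonzero annihilator of $g$ as $\delta_l*\rho$ with $\ell(\rho)=0$. Then $\rho\cdot g$ vanishes on $[l,\infty)$, and $\tau(\rho\cdot g)\le c$ by (b). Now apply (c). ∎

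**Lemma A.2 (Continuation).** *Let $c,l\in[0,\infty)$. Suppose $\tau(g),\tau(\tilde g)\le c+l$ and $\ell(\nu),\ell(\tilde\nu)\ge l$. If $h=\nu\cdot g-\tilde\nu\cdot\tilde g$ vanishes for large $x$, then it vanishes on $[c,\infty)$.*

*Proof.* Apply Lemma A.1(d) to $g$ and $\tilde g$, and convolve the two measures. The result $\rho$ has $\ell(\rho)=0$, and $\rho\cdot g=\rho\cdot\tilde g=0$ on $[c+l,\infty)$. Hence $\rho\cdot h=\nu\cdot(\rho\cdot g)-\tilde\nu\cdot(\rho\cdot\tilde g)$ vanishes on $[c,\infty)$. Lemma A.1(a) gives $\tau(h)\le c$, and Lemma A.1(c) completes the proof. ∎

**Lemma A.3 (Cancellation).** *Let $\nu,\tilde\nu$ be positive measures with $\ell(\nu)=\ell(\tilde\nu)=0$. Let $w,\tilde w$ be bounded, measurable, and continuous at zero. Suppose that, for some $0\le y<\tau(g)$,*

$$\nu\cdot g=\tilde\nu\cdot\tilde g\quad\text{and}\quad(w\nu)\cdot g=(\tilde w\tilde\nu)\cdot\tilde g\qquad\text{on }[y,\infty).$$

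*Then $w(0)=\tilde w(0)$.*

*Proof.* Put $\rho=\tilde\nu*(w\nu)-(\tilde w\tilde\nu)*\nu$. On $[y,\infty)$,

$$\rho\cdot g=\tilde\nu\cdot\big((\tilde w\tilde\nu)\cdot\tilde g\big)-(\tilde w\tilde\nu)\cdot(\tilde\nu\cdot\tilde g)=0.$$

Lemma A.1(a) gives $\ell(\rho)>0$. For all small $\varepsilon>0$, therefore,

$$0=\rho([0,\varepsilon])=\iint_{t+u\le\varepsilon}\{w(t)-\tilde w(u)\}\,\nu(dt)\,\tilde\nu(du).$$

The region of integration has positive mass under $\nu\otimes\tilde\nu$. Divide by that mass and let $\varepsilon\downarrow0$. ∎

### A.3 Proof of Proposition 1

Let $(\tilde S,\tilde P)$ be equivalent to $(S,P)$. Define

$$a=S^2,\qquad \nu^A(dt)=S(t)^{-2}\Pr(V_{(k)}\in A,\ T\in dt),\qquad w_y(t)=S_t(y),$$

and likewise for the alternative. A ratio with zero denominator is set to zero. By Assumption 1(b), each $\nu^A$ is finite, and $\nu=\nu^{\mathbb R}$ has $\ell(\nu)=0$. For all $x,y\ge0$,

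$$M_j^A(x,y)=\big((w_y^{\,j}\nu^A)\cdot a\big)(x). \tag{A.1}$$

By Lemma 1, $M_j^A(x,y)=\tilde M_j^A(x,y)$ for $x\ge y$.

*Step 1: the tail before the recurrence begins.* The case $j=0$ gives $\nu\cdot a=\tilde\nu\cdot\tilde a$. By Lemma A.1(b), $\tau(a)=\tau(\tilde a)$. Call this value $\tau$. For $y<\tau$, the case $j=1$ and Lemma A.3 give $w_y(0)=\tilde w_y(0)$. Thus

$$S=\tilde S\quad\text{on }[0,\tau).$$

If $\tau=\bar x$, continuity and monotonicity give $S=\tilde S$ everywhere. This step uses only $A=\mathbb R$, and hence only the bid differences.

*Step 2: the moments after the recurrence begins.* Suppose $\tau<\infty$. Fix $A$, $j$, and $y$. By (A.1), Lemma A.2 applies to $x\mapsto M_j^A(x,y)-\tilde M_j^A(x,y)$ with $c=\tau$ and $l=0$. Hence

$$M_j^A(x,y)=\tilde M_j^A(x,y)\qquad\text{for all }x\ge\tau,\ y\ge0. \tag{A.2}$$

*Step 3: the rest of the tail.* Suppose $0<\tau<\bar x$ and $\tau(b)>0$, where $b=S^{k-3}$. Step 1 and continuity give $S(\tau)=\tilde S(\tau)>0$. Fix $x\ge\tau$ and define

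$$\kappa(dt)=S_t(\tau)^2S(t)^{3-k}\Pr(T\in dt),\qquad w(t)=\frac{S(t+x)^2}{S(t+\tau)^2}.$$

Since $k\le5$, we have $\kappa\le\nu$, so $\kappa$ is finite. Since $S(\tau)>0$, we have $\ell(\kappa)=0$, and the bounded function $w$ is continuous at zero. The same holds for the alternative. Moreover,

$$(\kappa\cdot b)(y)=M_{k-3}(\tau,y),\qquad\big((w\kappa)\cdot b\big)(y)=M_{k-3}(x,y).$$

By (A.2), both functions agree with their counterparts for all $y\ge0$. Lemma A.3 with $g=b$ gives $S(x)/S(\tau)=\tilde S(x)/\tilde S(\tau)$. Hence $S=\tilde S$ everywhere.

*Step 4: the latent distribution.* Suppose $S=\tilde S$, and put $\rho^A=\nu^A-\tilde\nu^A$. The case $j=0$ gives $\rho^A\cdot a=0$, so $\ell(\rho^A)\ge\tau$.

If $\tau=\bar x$, then $\rho^A=0$, because $\rho^A$ is concentrated on $[0,\bar x)$. As $A$ is arbitrary, the two laws of $(V_{(k)},T)$ agree, and so $P=\tilde P$.

If $\tau<\bar x$, then $(w_y\rho^A)\cdot a$ vanishes on $[y,\infty)$. Lemma A.2 with $c=0$ and $l=\tau$ shows that it vanishes at zero. Thus $M_1^A(0,y)=\tilde M_1^A(0,y)$.

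*Part (i).* By Lemma 1, it suffices to show that $M_1^A(0,y)=\tilde M_1^A(0,y)$. If $\tau=0$, this is (A.2). If $\tau=\bar x$, it follows from Steps 1 and 4. If $0<\tau<\bar x$, it follows from Steps 3 and 4 once $\tau(b)>0$. For $k=5$ we have $b=a$, so $\tau(b)=\tau>0$. For $k=4$ we have $b=S$, and $\tau(S)=0$ is the excluded case.

*Part (ii).* Steps 1 and 4 give the first assertion. Steps 1 and 3 give the second.

*Part (iii).* On $(0,\bar x)$ we have $\phi(x)=x+S(x)/S'(x)$, which is identified. The rest is the standard argument, also used by Foster and Ødegaard, applied given $\Theta=\theta$. Put $c=v_0-\theta$. For $x$ in the interior of the support, the derivative of the $n$-bidder payoff at $r=\theta+x$ is

$$nF(x)^{n-1}F'(x)\{c-\phi(x)\}. \tag{A.3}$$

The payoff is nondecreasing below the support and constant above it.

If $\phi\le c$ throughout $(0,\bar x)$, then $(x-c)S(x)$ would be nondecreasing there. This is impossible, since that function is positive somewhere and tends to zero at $\bar x$. Hence the continuous nondecreasing function $\phi$ crosses $c$ in $(0,\bar x)$. The derivative (A.3) is positive before the set $\{\phi=c\}$, zero on it, and negative after it. ∎

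### A.4 Proof of Corollary 1

Without selection, $T$ and $F$ have the same lower endpoint, so $F=1-S$. Proposition 1(ii) identifies $F$ and the law of $(\Theta,F(T))$. For a Borel set $A$, the measure $\Pr(\Theta\in A,\ F(T)\in du)$ has density

$$(1-u)^3\sum_{n\ge4}\Pr(\Theta\in A,\ N=n)\,\frac{n!}{3!\,(n-4)!}\,u^{n-4},\qquad0<u<1.$$

The power series converges on $(0,1)$ and determines its coefficients. ∎

### A.5 Proof of Lemma 2

Case (a) follows from Lemma A.1(c). In the other cases we may assume $\bar x=\infty$. Let $a=S^2$, suppose $\rho\cdot a=0$, and put $R(z)=\int e^{-zt}\rho(dt)$ for $\operatorname{Re}z\ge0$. We must show that $\rho=0$.

*Case (b).* Extend $a$ by zero to the negative axis. The function $g(x)=\int a(x+t)\rho(dt)$ is integrable on $\mathbb R$ and vanishes on $[0,\infty)$. The transform $\hat a(z)=\int_0^\infty e^{zx}a(x)\,dx$ is entire and is bounded for $\operatorname{Re}z\le0$. For imaginary $z$, Fubini's theorem gives

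$$\hat a(z)R(z)=\int_{-\infty}^0e^{zx}g(x)\,dx.$$

Both sides are continuous on $\operatorname{Re}z\ge0$ and analytic inside, so the identity holds there by the reflection principle. If $\rho\ne0$, it expresses $\hat a$ as a quotient of bounded analytic functions. Krein's theorem then gives $\hat a(\lambda)\le Ce^{c\lambda}$ for $\lambda>0$. This contradicts $\hat a(\lambda)\ge a(c+2)e^{(c+1)\lambda}$, since $a(c+2)>0$.

*Case (c).* For a large $x_0$, the function $z\mapsto a(x_0+z)$ belongs to $H^2$. Hence $a(x_0+x)=\int_0^\infty e^{-\lambda x}\pi(\lambda)\,d\lambda$ for some nonzero $\pi\in L^2$. It follows that $\int_0^\infty e^{-\lambda x}R(\lambda)\pi(\lambda)\,d\lambda=0$ for all $x>0$, so $R\pi=0$ almost everywhere. The analytic function $R$ vanishes on a set of positive measure, and therefore $\rho=0$.

*Case (d).* For large $x$,

$$0=(\rho\cdot a)(x)=c^2\sum_{n\ge0}\binom{-2\alpha}{n}\zeta^nR(2\alpha+n)\,e^{-(2\alpha+n)x}.$$

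No binomial coefficient is zero, so $R(2\alpha+n)=0$ for every $n$. The measure $e^{-2\alpha t}\rho(dt)$ thus integrates every polynomial in $e^{-t}$ to zero. It vanishes by the Weierstrass theorem.

*Mixtures.* The functions with $\tau<\infty$ form a vector space, because a convolution of nonzero annihilators is nonzero. The square of the mixture is a quadratic polynomial in $\eta$. If it belonged to that space at three values of $\eta$, interpolation would put $S^2$ in the space as well. ∎

### A.6 Proof of Proposition 2

*Step 1: a transform of the two spacings.* Put $D_3=V_{(3)}-V_{(4)}$ and $D_2=V_{(2)}-V_{(3)}$. Let $e_\xi(u)=(e^{\xi u}-1)/\xi$, with $e_0(u)=u$. A draw from (3) is $\sigma e_\xi(Z)$ with $Z$ standard exponential. Given $(\sigma,\xi,V_{(4)})$, we may therefore write

$$D_3=\sigma e_\xi(Z_3),\qquad D_2=\sigma e^{\xi Z_3}e_\xi(Z_2),$$

where $Z_3$ and $Z_2$ are independent exponentials with rates 3 and 2.

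For $\xi\neq0$, the variable $e^{-|\xi|Z_i}$ has the $\mathrm{Beta}(i/|\xi|,1)$ law. For imaginary $p,q$ and $s=p+q$, two beta integrals (gamma integrals when $\xi=0$) give

$$\mathbb E\big[D_3^pD_2^q\mid\sigma,\xi,V_{(4)}\big]=\Gamma(1+p)\Gamma(1+q)\,\sigma^sC_\xi(s)K_\xi(q), \tag{A.4}$$

with the following factors.

| Shape | $C_\xi(s)$ | $K_\xi(q)$ |
|---|---|---|
| $\xi=1/\alpha>0$ | $\alpha^s\,\dfrac{\Gamma(3\alpha-s)}{\Gamma(3\alpha)}$ | $\dfrac{\Gamma(2\alpha-q)\,\Gamma(3\alpha+1)}{\Gamma(2\alpha)\,\Gamma(3\alpha+1-q)}$ |
| $\xi=0$ | $3^{-s}$ | $(3/2)^q$ |
| $\xi=-1/\beta<0$ | $\beta^s\,\dfrac{\Gamma(3\beta+1)}{\Gamma(3\beta+1+s)}$ | $\dfrac{\Gamma(3\beta+q)\,\Gamma(2\beta+1)}{\Gamma(3\beta)\,\Gamma(2\beta+1+q)}$ |

The factor $C_\xi(s)$ never vanishes. Setting $q=0$ in (A.4) shows that $|C_\xi(s)|\le1/|\Gamma(1+s)|$.

Let $Q$ and $\tilde Q$ generate the same bid distribution. Fix an imaginary $s$ and a Borel set $A$. Define a finite complex measure on the values of $\xi$ by

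$$m(J)=\int\mathbf 1\{\xi\in J,\ v\in A\}\,\sigma^sC_\xi(s)\,(Q-\tilde Q)(d\sigma,d\xi,dv).$$

Taking $p=s-q$ in (A.4) gives

$$\int K_\xi(q)\,m(d\xi)=0\qquad\text{for all imaginary }q. \tag{A.5}$$

We show that $m=0$.

*Step 2: separating the signs of $\xi$.* For $\xi>0$, we have $K_\xi(q)=\mathbb E\,W^{-q}$ with $W\sim\mathrm{Beta}(2\alpha,\alpha+1)$. Hence $|K_\xi(q)|\le1$ for $\operatorname{Re}q\le0$.

For $\xi<0$ and $\operatorname{Re}q\ge0$, write $K_\xi(q)=\frac{3\beta}{3\beta+q}L(q)$, so that $L(0)=1$. The series for the digamma function gives

$$\left|\frac{L'(q)}{L(q)}\right|=\left|\sum_{n\ge1}\frac{\beta}{(2\beta+n+q)(3\beta+n+q)}\right|\le\int_0^\infty\frac{\beta\,du}{(2\beta+u)(3\beta+u)}=\log\frac32 .$$

Thus $|K_\xi(q)|\le(3/2)^{|q|}$ for all $\xi\le0$ and $\operatorname{Re}q\ge0$. Define

$$H(q)=\begin{cases}\displaystyle\int_{\xi>0}K_\xi(q)\,m(d\xi),&\operatorname{Re}q\le0,\\[2ex]\displaystyle-\int_{\xi\le0}K_\xi(q)\,m(d\xi),&\operatorname{Re}q\ge0.\end{cases}$$

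Each piece is continuous on its closed half-plane and analytic inside. By (A.5), the pieces agree on the imaginary axis. Morera's theorem makes $H$ entire, and $|H(q)|\le\|m\|(3/2)^{|q|}$.

*Step 3: positive shapes.* On the imaginary axis, $H$ is the Fourier transform of the $m$-mixture of the laws of $-\log W$. By the Paley–Wiener theorem, that mixture vanishes above $\log(3/2)$. With $\mathrm B$ the beta function, this means that

$$\int_{\xi>0}\frac{\{u^2(1-u)\}^{\alpha}}{\mathrm B(2\alpha,\alpha+1)}\,m(d\xi)=0\qquad\text{for almost every }u\in(0,2/3).$$

The integral converges absolutely for almost every $u$ by Tonelli's theorem. Since $u^2(1-u)$ increases from $0$ to $4/27$ on this interval, it converges absolutely throughout. It is therefore a Laplace transform in $\alpha$ that vanishes on a half-line. Uniqueness of Laplace transforms gives $m=0$ on $(0,\infty)$. Consequently $H\equiv0$.

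*Step 4: the remaining shapes.* From $H(0)=0$ we get $m((-\infty,0])=0$. For an integer $n\ge1$ and $\xi=-1/\beta$, partial fractions give

$$K_\xi(n)=\prod_{i=1}^n\frac{3\beta+i-1}{2\beta+i}=\Big(\frac32\Big)^n+\sum_{i=1}^n\frac{c_{n,i}}{2\beta+i}.$$

Here $c_{n,n}\ne0$, because no numerator factor vanishes at $\beta=-n/2$. The equations $H(n)=0$ and induction yield

$$0=\int_{\xi<0}\frac{m(d\xi)}{2\beta+n}=\int_0^1u^{n-1}\int_{\xi<0}u^{2\beta}\,m(d\xi)\,du,\qquad n\ge1.$$

The inner integral is bounded and continuous on $(0,1)$ and has zero moments, so it vanishes. Uniqueness of Laplace transforms gives $m=0$ on $(-\infty,0)$, and then $m(\{0\})=0$.

Finally, since $C_\xi(s)\ne0$, the identity $m=0$ implies that

$$\int\mathbf 1\{\xi\in J,\ v\in A\}\,\sigma^s\,d(Q-\tilde Q)=0$$

for all Borel $J$ and $A$ and all imaginary $s$. Uniqueness of Fourier transforms in $\log\sigma$ gives $Q=\tilde Q$. ∎

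### A.7 Proof of Proposition 3

*Part (i).* Let $\gamma\in\{2,3\}$, $j=6-2\gamma$, and $S(x)=1-F(x)=(1-x)^\gamma$ on $[0,1]$. Let $T$ have density $c_\gamma t^jS(t)^2$. Independently, let $V_{(3)}$ have density $h(v)\propto(100+v^2)^{-2}$, and put $\Theta=V_{(3)}-T$. Then $Y_2$ is independent of $V_{(3)}$, and

$$\Pr(Y_2>y)=c_\gamma\int_0^{1-y}t^j(1-t-y)^{2\gamma}\,dt=(1-y)^7.$$

The two structures are therefore equivalent.

To realize them without selection, let $t(u)=1-(1-u)^{1/\gamma}$ be the quantile function of $F$. Define $\pi_n(\theta)$ by the power series

$$\sum_{n\ge3}\pi_n(\theta)\,\frac{n(n-1)(n-2)}2\,u^{n-3}=c_\gamma\,h(\theta+t(u))\,t(u)^j\,t'(u). \tag{A.6}$$

The functions $t$, $t'$, and $(1-t)t'=\gamma^{-1}(1-u)^{2/\gamma-1}$ have nonnegative Taylor coefficients. Hence $0\le t^{i+j}t'\le t^jt'$ coefficientwise for all $i\ge0$.

With $z=\theta+10\sqrt{-1}$, we have

$$\frac{h(\theta+t)}{h(\theta)}=(1+t/z)^{-2}(1+t/\bar z)^{-2}=1+\sum_{i\ge1}d_it^i,\qquad\sum_{i\ge1}|d_i|\le0.9^{-4}-1<1.$$

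It follows that $\pi_n(\theta)\ge0$. Now set $u=F(t)$ in (A.6) and multiply by $S(t)^2F'(t)$. The left side becomes the mixture of the densities of $T$ given $N=n$, with weights $\pi_n(\theta)$. The right side becomes the required density of $(\Theta,T)$. Integrating shows that $\pi_n(\theta)$ is a probability density for $(\Theta,N)$. It satisfies $\mathbb E[N(N-1)]=2\,\mathbb E[S(T)^{-2}]<\infty$.

By (2),

$$\Pi'(r)=\mathbb E\int_{Y_2}^{Y_1}h(r-y)\,dy-(r-v_0)\,\mathbb E\,h(r-Y_1).$$

This is positive for $r\le v_0$, and $\Pi(v_0)>v_0=\Pi(\infty)$. Maximizers therefore exist, exceed $v_0$, and solve $\Pi'(r)=0$. As $r\to\infty$, $h(r-y)/h(r)\to1$ uniformly in $y\in[0,1]$. Hence $r^*-v_0\to\mathbb E[Y_1-Y_2]$ as $v_0\to\infty$, uniformly over maximizers $r^*$.

Since $\mathbb E[1-T]=(2\gamma+1)/8$ and $\mathbb E\,Y_2=1/8$,

$$\mathbb E[Y_1-Y_2]=\frac{\mathbb E[1-T-Y_2]}{\gamma+1}=\frac{\gamma}{4(\gamma+1)}.$$

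This equals $1/6$ in one model and $3/16$ in the other.

*Part (ii).* Suppose valuations are independent draws from $F$ and $N\ge3$ has generating function $G$. The density of $(V_{(2)},V_{(3)})$ at $x>y$ is then

$$\{1-F(x)\}\,F'(x)\,F'(y)\,G'''(F(y)).$$

In the first model, let $1-F(v)=(1+2v)^{-2}$ for $v\ge0$, and let $G'''(u)=3(1-u)^{-3/2}$. In the second, let valuations be exponential with a common random rate $\Lambda\sim\mathrm{Gamma}(3,1)$ that is independent of $N$, and let $G'''(u)=4/(1-u)$. Both choices of $G'''$ have nonnegative coefficients and give $G(1)=\frac12\int_0^1(1-u)^2G'''(u)\,du=1$. They therefore define laws on $\{3,4,\dots\}$, with means 6 and 4.

On $x>y>0$, the two bid densities are $48(1+2x)^{-5}$ and $4\,\mathbb E[\Lambda^2e^{-2\Lambda x}]$. These are equal.

The first model has $\psi=1/4$ and $\xi=1/2$, so its unique optimal reserve at $v_0=0$ is $1/2$. In the second, $G'(u)=4\{u+(1-u)\log(1-u)\}$. Averaging (A.3) over $N$ and $\Lambda$ gives

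$$\Pi'(r)=4\,\mathbb E\big[(1-\Lambda r)e^{-\Lambda r}-(1-\Lambda^2r^2)e^{-2\Lambda r}\big].$$

Thus $\Pi'(1/2)=4\{0-(1/8-3/32)\}=-1/8$, and $1/2$ is not optimal.

*Part (iii).* Let $\lambda=(1,\sqrt2,\sqrt3)$ and $S^{\pi}(x)=\sum_{i=1}^3\pi_ie^{-\lambda_ix}$, with $\pi$ in the open simplex. Give $T$ the density $S^\pi(t)^{k-1}\mu(t)$ on $[0,1]$, where $\mu$ is the normalizing constant. Let $V_{(k)}$ be independent of $T$, with any fixed law.

The joint survival function of the unordered excesses is $\int_0^1\prod_{j<k}S^\pi(t+y_j)\,\mu(t)\,dt$. It depends on $(\pi,\mu)$ only through the finitely many numbers

$$\pi_1^{n_1}\pi_2^{n_2}\pi_3^{n_3}\int_0^1e^{-(n\cdot\lambda)t}\mu(t)\,dt,\qquad n_1+n_2+n_3=k-1. \tag{A.7}$$

The exponents $n\cdot\lambda$ are distinct, so these exponentials have an invertible Gram matrix on $[0,1]$. For every $\tilde\pi$ near $\pi$, we can therefore add a small linear combination of them to $\mu$ and obtain a positive $\tilde\mu$ that leaves (A.7) unchanged. Setting all $y_j=0$ shows that $(S^{\tilde\pi})^{k-1}\tilde\mu$ is a probability density. The two structures are equivalent.

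The normalized translates of $S^\pi$ trace a curve in the two-dimensional simplex. Choosing $\tilde\pi$ off that curve completes the proof. ∎
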